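\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand\ve{\varepsilon}
\newcommand\cC{\mathcal C}
\newcommand\cR{\mathcal R}
\newcommand\cP{\mathcal P}
\newcommand\cH{\mathcal H}
\def\E{\mathbf E}
\def\P{\mathbf P}
\def\d{\mathrm d}

\begin{document}

\title{Adaptive sequential estimation for controlled diffusion processes
in quadratic metric:\\ the cost of guaranteed accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The periodic drift of a $d$-dimensional diffusion is to be estimated with
quadratic risk at most $\ve^2$. The observer steers the process with a force
$u$, decides when to stop, and pays $1+p|u|^s$ per unit of time, $1<s\le2$.
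We find the exact asymptotics of the minimal expected cost on a Sobolev
ellipsoid of order $k$, over all feedback controls, stopping times and
estimators. This cost can be attained without knowing the ellipsoid, and with
the risk guaranteed on a whole H\"older class of order $\beta<k$, if and only
if $k<\beta\max(2,d/s)$. Thus control moves the classical adaptation barrier
$k=2\beta$ exactly when $d>2s$.
\end{abstract}

\section{Introduction}

We study the estimation of the drift $S$ of the $d$-dimensional process
\begin{equation}\label{model}
\d y_t=(S(y_t)+u_t)\,\d t+\d w_t ,
\end{equation}
where $w$ is a standard Wiener process. The observer chooses the force $u_t$
and the length of the experiment on the basis of what has been seen so far.

For $u\equiv0$ and a fixed horizon, Pinsker's theorem \cite{Pi} was carried
over to diffusions by Dalalyan and Kutoyants \cite{DaKu}, by Dalalyan
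\cite{Da} and, in several dimensions, by Strauch \cite{St}. These papers
weight the loss by the squared invariant density $q_S^2$. Galtchouk and
Pergamenshchikov \cite{GaPe} treated the unweighted loss for $d=1$ by a
sequential method. Their constant depends on the drift through
$J(S)=\int 1/q_S$.

This result leads to two questions. First, $J(S)$ grows exponentially with
the height of the potential barriers. How far can it be reduced by steering
the process? Second, the classical purpose of sequential estimation for
diffusions is to deliver an accuracy prescribed in advance
\cite[Ch.~17]{LiSh}, whereas the accuracy of an adaptive estimator depends on
the unknown smoothness. Can a procedure be efficient and adaptive and still
guarantee its accuracy?

The closest work on the second question is that of Efromovich \cite{Ef1}.
For observations that cannot be steered, he found the minimax mean stopping
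time under an assigned risk, and showed that sharp adaptation is possible
only over a range of smoothness whose endpoints have ratio two. The same
barrier limits adaptive confidence balls \cite{CaLo,RoVa}. On the first
question, the design minimizing Pinsker's constant is known for regression,
where the design points may be placed freely \cite{Ef2}. In that setting
active sampling does not improve the rate of estimation on H\"older classes
\cite{CaWiNo}. For dynamical systems, the optimal design results known to us
concern finitely many parameters \cite{HoLiRo,WaJa}.

Here we answer both questions for periodic drifts, in every dimension and
without reversibility. The functional $J(S)$ is replaced by the value of an
ergodic control problem, and no feedback or stopping rule does better. For
known smoothness, control changes only the constant. For unknown smoothness
it can change the order. When the observer pays for time and for the energy
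$\int|u_t|^2\d t$, certifying the accuracy $\ve$ on a H\"older class of order
$\beta$ has a cost of exact order
$$
\ve^{-2-\min(d,4)/(2\beta)} .
$$
The exponent stops growing at dimension four. As a result, sharp adaptation
with a guarantee extends up to smoothness $\beta d/2$ when $d\ge5$. The lower
bound rests on an inequality for the self-intersections of an arbitrarily
controlled path (Lemma~\ref{Le.occ}).

The results are stated in Section 2 and the procedure is described in
Section 3. Sections 4 and 5 contain the upper and the lower bounds. Auxiliary
statements are proved in the Appendix.

\section{Main results}

Drifts are $\mathbb Z^d$-periodic vector fields, regarded as functions on the
torus $\mathbb T^d$. We write $\|\cdot\|$ for the norm of $L_2(\mathbb T^d)$
and $\|\cdot\|_\beta$ for the H\"older norm of order $\beta>0$. For integer
$\beta$, this norm requires the derivatives of order $\beta-1$ to be
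Lipschitz. The drift is known to belong to
$$
\Sigma=\{S:\ \|S\|_\beta\le L\}.
$$

Since the observer knows $u$, observing $y$ amounts to observing
$z_t=y_t-y_0-\int_0^tu$. Let $z$ be the canonical process, which is a Wiener
process under $\P_0$. Let $(\mathcal F_t)$ be generated by $z$ and by an
independent variable used for randomization. A \emph{plan}
$\Pi=(u,\tau,\hat S)$ consists of a progressively measurable, locally
integrable control $u$, a stopping time $\tau$ and an
$\mathcal F_\tau$-measurable estimator $\hat S$. We put
$y_t=y_0+\int_0^tu+z_t$ and define $\P_S$ by
\begin{equation}\label{lik}
\frac{\d\P_S}{\d\P_0}\Big|_{\mathcal F_T}
=\exp\Big\{\int_0^TS(y_t)\cdot\d z_t-\frac12\int_0^T|S(y_t)|^2\d t\Big\}.
\end{equation}
Then \eqref{model} holds under $\P_S$.

Fix an exponent $s>1$ and a price $0<p\le\infty$. The risk and the cost of a
plan are
$$
\cR(\Pi,S)=\E_S\|\hat S-S\|^2,\qquad
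\cC(\Pi,S)=\E_S\int_0^\tau(1+p|u_t|^s)\,\d t .
$$
The value $p=\infty$ means that $u\equiv0$ and $\cC=\E_S\tau$. For
$\Theta\subset\Sigma$, the plans with guaranteed accuracy on $\Theta$ form
the set
$$
\cP_\ve(\Theta)=\{\Pi:\ \P_S(\tau<\infty)=1\ \text{and}\
\cR(\Pi,S)\le\ve^2\ \text{for all}\ S\in\Theta\}.
$$

Let $(e_j)_{j\in\mathbb Z^d}$ be the real trigonometric basis: $e_0=1$, and
$e_j,e_{-j}$ are $\sqrt2\cos(2\pi j\cdot x)$ and $\sqrt2\sin(2\pi j\cdot x)$.
Put $\theta_j=\theta_j(S)=\int Se_j\in\mathbb R^d$ and
$|S|_k^2=\sum_j(2\pi|j|)^{2k}|\theta_j|^2$. By an \emph{ellipsoid} we mean a
set
$$
W^k_r=\{S\in\Sigma:\ |S-S_0|_k^2\le r\},
$$
where $k>\beta$ is real, $r>0$, $\|S_0\|_\beta<L$ and $|S_0|_k<\infty$.

For a bounded field $v$, let $q_v$ be the invariant density on $\mathbb T^d$
of the diffusion with drift $v$. Define
\begin{equation}\label{Jstar}
J(v)=\int\frac1{q_v},\qquad
F(v,S)=J(v)\Big(1+p\int|v-S|^sq_v\Big),\qquad
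J_*(S)=\inf_{v\in C^\infty}F(v,S).
\end{equation}
For $p=\infty$ we set $J_*(S)=F(S,S)=J(S)$. With $V_d$ the volume of the unit
ball, the normalizing coefficient is
$$
\gamma(S)=\frac{d\,V_d\,k}{(2\pi)^d(k+d)}
\Big(\frac{(2k+d)\,r}{d}\Big)^{d/(2k)}J_*(S).
$$
The first theorem gives the minimal cost when the ellipsoid is known.

\begin{theorem}\label{Th.1}
For every ellipsoid,
$$
\lim_{\ve\to0}\ \ve^{2+d/k}\inf_{\Pi\in\cP_\ve(W^k_r)}\
\sup_{S\in W^k_r}\frac{\cC(\Pi,S)}{\gamma(S)}=1 .
$$
The same holds for the intersection of $W^k_r$ with any uniform neighbourhood
of $S_0$.
\end{theorem}

Now let the ellipsoid be unknown, so that the accuracy must be guaranteed on
all of $\Sigma$. Put
$$
d_*=\begin{cases}\min(d,2s),&p<\infty,\\ d,&p=\infty,\end{cases}
\qquad k_*=\frac{2\beta d}{d_*},\qquad
n_\ve=\ve^{-2-d_*/(2\beta)}=\ve^{-2-d/k_*}.
$$
We shall use the condition
\begin{itemize}
\item[$\mathbf H)$] $d_*\le4+4\beta$.
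\end{itemize}
It holds in every dimension if $p<\infty$ and $s\le2$, and for all $p,s$ if
$d\le4$.

\begin{theorem}\label{Th.2}
Assume $\mathbf H)$. For small $\ve$ there are plans $\Pi^*_\ve$ and
$\Pi^\circ_\ve$ in $\cP_\ve(\Sigma)$, not depending on $k,r,S_0$, with the
following properties. For every ellipsoid with $k<k_*$,
\begin{equation}\label{eff}
\limsup_{\ve\to0}\ \ve^{2+d/k}\sup_{S\in W^k_r}
\frac{\cC(\Pi_\ve^*,S)}{\gamma(S)}\le1 .
\end{equation}
For every ellipsoid,
\begin{equation}\label{order}
\sup_{S\in W^k_r}\cC(\Pi_\ve^\circ,S)=O\big(\ve^{-2-d/k}+n_\ve\big).
\end{equation}
\end{theorem}

The term $n_\ve$ has to be paid at each individual drift, however smooth.

\begin{theorem}\label{Th.3}
Let $\|S_0\|_\beta<L$. There is $c>0$ such that, for small $\ve$,
$$
\inf_{\Pi\in\cP_\ve(\Sigma)}\cC(\Pi,S_0)\ \ge\
c\,\ve^{-2-\min(d_*,\,4+4\beta)/(2\beta)} .
$$
Under $\mathbf H)$ the right-hand side equals $c\,n_\ve$.
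\end{theorem}

\begin{corollary}
Assume $\mathbf H)$ and let $k>\beta$. The minimax cost on $W^k_r$ among
plans in $\cP_\ve(\Sigma)$ has exact order $\ve^{-2-d/\min(k,k_*)}$. A family
of such plans satisfying \eqref{eff} for all $r>0$ exists if and only if
$k<k_*$.
\end{corollary}

This follows from the three theorems. For $k=k_*$, note that
$\gamma(S_0)\to0$ as $r\to0$, while $c$ does not depend on $r$.

\begin{remark}\rm
For $d=1$ and $p=\infty$, solving $T=\gamma(S)\ve^{-2-1/k}$ for $\ve^2$ gives
the constant of \cite{GaPe}. For $S=\nabla U$ we have
$J(S)=\int e^{2U}\int e^{-2U}$, whereas $v=0$ gives
$J_*(S)\le1+p\int|S|^s$. So control turns an exponential dependence on the
potential into a polynomial one. If moreover $s=2$, then
$$
J_*(S)=\inf_{\psi>0}\int\psi^{-2}\int\big(\psi^2+p|\nabla\psi-\psi S|^2\big),
$$
because $v-\nabla\ln\psi$ is orthogonal to all gradients in $L_2(q_v)$ when
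$q_v=\psi^2$. The coefficient of $p$ is twice the Donsker--Varadhan
functional \cite{DoVa}.
\end{remark}

\begin{remark}\rm
Let $s\le2$ and $d>2s$. Theorem~\ref{Th.3} with $p=\infty$ shows that, for
smooth drifts, every uncontrolled plan in $\cP_\ve(\Sigma)$ costs more than
the controlled plan $\Pi^\circ_\ve$ by a power of $1/\ve$. We do not
determine the constant in front of $n_\ve$, nor the exact order when
$\mathbf H)$ fails.
\end{remark}

\section{Adaptive procedure}

The plan follows Stein's two-stage idea \cite{Ste}. Preliminary experiments
certify a frequency cut-off and estimate the bias of a family of linear
estimators. They determine the length of one final experiment.

The plan has a parameter $\eta\in(0,1/16]$. Constants $C$ depend only on
$d,\beta,L,s,p$, and constants $C_\eta$ also on $\eta$. For $\Pi^\circ_\ve$
we take $\eta=1/16$. For $\Pi^*_\ve$ we let $\eta\to0$ so slowly that
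$1/\eta$ and the finitely many constants $C_\eta$ used below are at most
$\ln(1/\ve)$. Put
$$
\rho^2(N)=\sum_{|j|>N}|\theta_j|^2,\qquad N_0=\ve^{-1/k_*},\qquad
\kappa=\ve^a ,
$$
where $a>0$ is so small that $a\,(2+2d/\min(\beta,1))\le1$ and
$\kappa^4\ge N_0^{-d}$. In particular $1/n_\ve\le\kappa\ve^2$. Any quantity
bounded by $C_\eta\kappa$ times a power of $\ln(1/\ve)$ is $o(\eta)$.
Throughout, $\ve$ is sufficiently small.

\medskip\noindent
\textbf{Step 1. A rough estimate.}
We use the sequential kernel estimator of \cite{GaPe}, with $u=0$. Divide
$\mathbb T^d$ into cubes $Q$ of side $\delta\asymp\kappa^{1/\min(\beta,1)}$,
so small that each $S\in\Sigma$ varies by at most $\kappa/2$ over distances
up to $(1+\sqrt d)\delta$. With $H=\kappa^{-2}\ln^2(1/\ve)$, set
$$
\tau_Q=\inf\Big\{T:\int_0^T\mathbf 1_Q(y_t)\,\d t\ge H\Big\},\qquad
S^*_Q=\frac1H\int_0^{\tau_Q}\mathbf 1_Q(y_t)\,\d y_t .
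$$
Then $S^*_Q$ is an average of values of $S$ on $Q$ plus a
$\mathcal N(0,H^{-1}I)$ vector. Project these estimates on the ball of radius
$L$. Convolve the resulting step function with a smooth probability density
supported in $\{|x|\le\delta\}$, and call the result $\tilde S$. The event
$$
\Gamma=\{\|\tilde S-S\|_\infty\le\kappa\}
$$
fails with probability smaller than any power of $\ve$, uniformly on
$\Sigma$. By \eqref{erg}, any two consecutive units of time add at least
$c\delta^d$ to the occupation time of $Q$ in conditional mean. Hence
$\E_S\max_Q\tau_Q\le CH\delta^{-2d}\le n_\ve$.

\medskip\noindent
\textbf{Runs.}
Let a bounded Lipschitz field $v$, a field $g$ with
$\|g-\tilde S\|_\infty\le\kappa$ and a number $T\ge1/\kappa$ be determined by
the past. A \emph{run} of length $T$ applies $u_t=(v-\tilde S)(y_t)$ for
$1+T$ units of time and returns
$$
Y_j=\theta_j(g)+\frac1T\int\frac{e_j(y_t)}{q_v(y_t)}\,
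\big(\d z_t-g(y_t)\,\d t\big),
$$
where the integral is over the last $T$ units. The run is \emph{free} if
$v=\tilde S$, that is, if $u=0$. For arrays indexed by $j$, we write
$|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the norm and the scalar product
of $\ell_2$.

\begin{proposition}\label{Pr.run}
On $\Gamma$ we have $Y_j=\theta_j+b_j+\xi_j$, where $b$ is determined by
$S,\tilde S,v,g$. Conditionally on the past,
$$
|b|^2\le C\kappa^2\|g-S\|^2,\qquad
\E\langle\alpha,\xi\rangle^2\le\frac{C|\alpha|^2}T,\qquad
\E|\lambda\xi|^2\le(1+C\kappa)\frac{d\,J(v)|\lambda|^2}T .
$$
Here $(\alpha_j)\subset\mathbb R^d$ and $(\lambda_j)\subset[0,1]$ are
finitely supported and measurable with respect to the past, and
$\lambda_j=\lambda_{-j}$. The expected cost of the run is at most
$(1+C\kappa)\,T\,F(v,\tilde S)/J(v)$. The constants also depend on a bound
for $\|v\|_\infty$.
\end{proposition}

The proof is in Appendix~\ref{A.run}. We need two consequences.

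Let $Y,Y'$ come from two successive free runs with the same $g$ and $T$. Let
$\alpha_j\in[0,1]$ vanish for $|j|>N$, and put $x=\theta+b$ and
$X=\sum\alpha_j|x_j|^2$. Then
$\sum\alpha_jY_j\cdot Y_j'-X=\langle\alpha x,\xi+\xi'\rangle
+\langle\alpha\xi,\xi'\rangle$. Conditioning on the first run in the terms
containing $\xi'$, we get
\begin{equation}\label{quad}
\E\Big(\sum_j\alpha_jY_j\cdot Y'_j-X\Big)^2
\le C\Big(\frac XT+\frac{N^d}{T^2}\Big).
\end{equation}

Next, a \emph{refinement at level} $N\ge1$ starts from $g=\tilde S$ and makes
$\lceil2/a\rceil$ free runs of length $\kappa N^d\ve^{-2}$. After each run,
$g$ is replaced by $\sum_{|j|\le N}Y_je_j$, projected at each point $x$ on
the ball of radius $\kappa$ around $\tilde S(x)$. On $\Gamma$ the projection
does not increase the error. So the new squared error is at most
$\rho^2(N)+\kappa\|g-S\|^2+2\sum_{|j|\le N}|\xi_j|^2$. Iterating, we see that
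the final $g$ satisfies $\|g-S\|^2\le2\rho^2(N)+\zeta$, where $\zeta\ge0$ and
$\E\zeta\le C\ve^2/\kappa$. In any later run using this $g$,
\begin{equation}\label{bias}
|b|^2\le C\kappa^2\big(\rho^2(N)+\zeta\big),\qquad
\E|b|^2\le C\kappa\big(\rho^2(N)+\ve^2\big).
\end{equation}
A refinement costs at most $C\kappa N^d\ve^{-2}$.

\medskip\noindent
\textbf{Point measurements.}
By trapping the process, one can measure the drift at a chosen point. The
exponent in the cost does not depend on $d$ (see Appendix~\ref{A.point}).

\begin{proposition}\label{Pr.point}
Let $p<\infty$ and $s\le2+2\beta$. Let $x\in\mathbb T^d$, $0<\pi_0\le1/2$,
and let $A>0$ be bounded by a constant. From any initial position, and for
all $S\in\Sigma$, the value $S(x)$ can be estimated to within $A$, with
probability at least $1-\pi_0$, at an expected cost of at most
$CA^{-2-s/\beta}\ln(1/\pi_0)$.
\end{proposition}

\noindent
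\textbf{Step 2. The cut-off.}
By Jackson's inequality, $\rho(N)\le CN^{-\beta}$ on $\Sigma$. Choose
$N'=C_\eta\ve^{-1/\beta}$ so that $\rho^2(N')\le\eta\ve^2/2$ on $\Sigma$.
Put $N_i=2^iN_0$ and $M_i=(i+1)M$, where the integer $M$ is fixed below. We
test $N_0,N_1,\dots$ in turn and denote by $\hat N$ the first accepted value.
A value $N_i\ge N'$ is accepted without a test, so there are
$O(\ln(1/\ve))$ tests.

\emph{The case $d_*=d$.} Make a refinement at level $N_i$ and two free runs
of length $M_in_\ve$. Accept if
$$
Z=\sum_{N_i<|j|\le N'}Y_j\cdot Y'_j\le\eta\ve^2/8 .
$$

\emph{The case $d_*=2s<d$.} By $\mathbf H)$, Proposition~\ref{Pr.point}
applies. Let $m=\lceil k_*\rceil$ and
$$
D=\sum_{n=0}^m(-1)^n\binom mn S(x+nx'),
$$
where $x$ is uniform on $\mathbb T^d$ and $x'\sim\mathcal N(0,N_i^{-2}I)$ is
independent of $x$. Put $A_l=2^l\ve\sqrt{\eta/2}$. For each $l\ge0$ with
$A_l\le2^mL$, draw $4^lM_i$ independent pairs $(x,x')$. For each pair,
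estimate $D$ by point measurements to within $A_l/4$, with failure
probability at most $2^{-d-3}8^{-l}/M_i$. Accept if, for every $l$, all the
estimates at level $l$ have modulus at most $A_l/2$. This combination of many
rough and few precise measurements is known in property testing as Levin's
work investment strategy \cite{Go}.

\begin{proposition}\label{Pr.test}
Conditionally on the past, the test of $N_i$ has expected cost at most
$C_\eta M_i^2n_\ve+C\kappa N_i^d\ve^{-2}$. On $\Gamma$ it has the following
properties.
\begin{itemize}
\item[(i)] If $\rho^2(N_i)>\eta\ve^2$, then
$\rho^2(N_i)\,\P(\text{accept})\le C_\eta(M_i^{-2}+\kappa)\ve^2$.
\item[(ii)] If $|S|_k\le\ve N_i^k/M_i$ for some $0<k\le k_*$, then
$\P(\text{reject})\le2^{-d-2}+C_\eta(M_i^{-1}+\kappa)$.
\end{itemize}
\end{proposition}

This is proved in Appendix~\ref{A.test}. With the constant $C_\eta$ of the
proposition, choose $M=M(\eta)$ so that $C_\eta\sum_iM_i^{-2}\le\eta$ and
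$C_\eta/M\le2^{-d-3}$. From now on $M$ counts as one of the constants
$C_\eta$.

\medskip\noindent
\textbf{Step 3. The weights.}
Consider the Pinsker weights
$$
\lambda^{k,\omega}_j=
\begin{cases}1,&|j|\le\ln(1/\ve),\\
\big(1-(|j|/\omega)^k\big)_+,&|j|>\ln(1/\ve).\end{cases}
$$
Let $k$ and $\ln\omega$ range over the multiples of $1/\ln(1/\ve)$ in
$(0,\ln^2(1/\ve)]$. The family $\mathcal A$ consists of these weights and the
weight $\lambda\equiv1$, all set to zero for $|j|>\hat N$. Make a new
refinement at level $\hat N$ and two free runs of length
$\kappa\hat N^d\ve^{-2}$. Put
$$
B(\lambda)=\sum_{|j|\le\hat N}(1-\lambda_j)^2|\theta_j|^2,\qquad
\hat B(\lambda)=\Big(\sum_{|j|\le\hat N}(1-\lambda_j)^2\,Y_j\cdot Y_j'\Big)_+ .
$$
Let $\hat\lambda$ attain the minimum
\begin{equation}\label{V}
\hat V=\min_{\lambda\in\mathcal A}\
\frac{|\lambda|^2}{\big((1-8\eta)\ve^2-\hat B(\lambda)\big)_+}\,.
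\end{equation}
The weight $\lambda\equiv1$ shows that $\hat V\le C\hat N^d\ve^{-2}$.

\medskip\noindent
\textbf{Step 4. The final run.}
If $p=\infty$, put $\hat v=\tilde S$. If $p<\infty$, Minkowski's inequality
gives
\begin{equation}\label{cont}
F(v,S')\le\big(1+p^{1/s}\|S-S'\|_\infty\big)^sF(v,S).
\end{equation}
Since $\Sigma$ is compact in the uniform norm, there is a finite set
$\mathcal V_\eta$ of smooth fields with
$\min_{v\in\mathcal V_\eta}F(v,S)\le(1+\eta)J_*(S)$ on $\Sigma$. Let $\hat v$
minimize $F(v,\tilde S)$ over $\mathcal V_\eta$. By \eqref{cont}, or by
\eqref{pert} if $p=\infty$, the functional $J_*$ is continuous on $\Sigma$
and
\begin{equation}\label{design}
F(\hat v,\tilde S)\le(1+\eta)(1+C\kappa)J_*(S)\quad\text{on }\Gamma .
\end{equation}
Make one run with $v=\hat v$, the field $g$ of Step 3, and length
$$
\hat T=n_\ve+d\,J(\hat v)\,\hat V .
$$
Then stop. The estimator $\hat S$ is $\sum_j\hat\lambda_jY_je_j$, projected
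pointwise on the ball of radius $L$.

\section{Upper bound}

The loss is at most $4L^2$, and the conditional expected cost after Step 1 is
always bounded by a power of $1/\ve$. So $\Gamma^c$ contributes less than any
power of $\ve$ to the risk and to the cost. In this section we condition on
Step 1 and assume that $\Gamma$ occurs.

Consider a refinement at level $N$, followed by a run of length $T$ with
$v=\hat v$. Let $\lambda$ be a weight vanishing for $|j|>N$, and define
$B(\lambda)$ as in Step 3 with $N$ in place of $\hat N$. For $|j|\le N$, the
error of $\lambda_jY_j$ is $x_j+\lambda_j\xi_j$, where
$x_j=(\lambda_j-1)\theta_j+\lambda_jb_j$. Proposition~\ref{Pr.run} gives
$2\E\langle x,\lambda\xi\rangle\le\eta|x|^2+C_\eta/T$. Hence, conditionally
on the past of the run,
\begin{equation}\label{risk}
\E\|\hat S-S\|^2\le\rho^2(N)+(1+\eta)^2B(\lambda)
+(1+C_\eta\kappa)\frac{d\,J(\hat v)|\lambda|^2}{T}
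+C_\eta\Big(|b|^2+\frac1T\Big).
\end{equation}

\subsection{Known smoothness}

Define $\omega_\ve$ by
\begin{equation}\label{omega}
r\,(2\pi\omega_\ve)^{-2k}=\frac{d}{2k+d}\,\ve^2 .
\end{equation}
Let $\lambda=\lambda^{k',\omega}$, where $k\le k'=k+o(1)$ and
$\omega\sim\omega_\ve$. Then $1-\lambda_j\le(|j|/\omega)^k$, and
$1-\lambda_j=0$ for $|j|\le\ln(1/\ve)$. The tail of the series $|S_0|^2_k$
tends to zero, so uniformly on $W^k_r$
\begin{equation}\label{pinsk}
\sum_j(1-\lambda_j)^2|\theta_j|^2\le\frac{d+o(1)}{2k+d}\,\ve^2 .
\end{equation}
A Riemann sum gives $|\lambda|^2\sim2k^2V_d\,\omega_\ve^d/((k+d)(2k+d))$.
Therefore
\begin{equation}\label{const}
d\,J_*(S)\,|\lambda|^2\,\frac{2k+d}{2k\ve^2}\sim\gamma(S)\,\ve^{-2-d/k}.
\end{equation}

Take $k'=k$ and $N=\omega=\omega_\ve$. Perform Step 1, a refinement at level
$N$, and a final run of length
$T=(1+\delta_\ve)\,d\,J(\hat v)|\lambda|^2(2k+d)/(2k\ve^2)$. If
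$\delta_\ve\to0$ slowly enough, then \eqref{risk}, \eqref{pinsk} and
\eqref{bias} with $\eta\to0$ show that the risk is at most $\ve^2$ on
$W^k_r$. Step 1 costs $O(\ve^{-1}\ln^2(1/\ve))$ and the refinement costs
$O(\kappa\ve^{-2-d/k})$. By Proposition~\ref{Pr.run}, \eqref{design} and
\eqref{const}, the final run costs at most $(1+o(1))\gamma(S)\ve^{-2-d/k}$.
This proves the upper bound in Theorem~\ref{Th.1}.

\subsection{Unknown smoothness}

We now prove Theorem~\ref{Th.2}.

\medskip\noindent
\emph{The guarantee.} Let $S\in\Sigma$. Proposition~\ref{Pr.test}(i) and the
choice of $M$ give
\begin{equation}\label{tail}
\E\rho^2(\hat N)\le(2\eta+o(\eta))\,\ve^2 .
\end{equation}
Fix $\lambda\in\mathcal A$ and use \eqref{quad} with
$\alpha_j=(1-\lambda_j)^2$ for $|j|\le\hat N$. We have
$|X-B(\lambda)|\le\eta B(\lambda)/2+C_\eta|b|^2$. Since
$(|x|-c)_+\le x^2/(4c)$, we also have
$$
\E\Big(|\hat B(\lambda)-X|-\frac\eta4(X+\ve^2)\Big)_+
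\le C_\eta\Big(\frac1T+\frac{\hat N^d}{T^2\ve^2}\Big)\le C_\eta\kappa\ve^2 ,
$$
because $T=\kappa\hat N^d\ve^{-2}$ and $\hat N^{-d}\le\kappa^4$. We add these
remainders over $\mathcal A$ and use \eqref{bias}. This gives a random
variable $R\ge0$ such that, for all $\lambda\in\mathcal A$,
\begin{equation}\label{Bhat}
\begin{split}
|\hat B(\lambda)-B(\lambda)|&\le\eta\,(B(\lambda)+\ve^2)+R,\\
\E(R\mid\text{Step 2})&\le C_\eta\kappa\ln^6(1/\ve)\,
\big(\ve^2+\rho^2(\hat N)\big).
\end{split}
\end{equation}
As $(1+\eta)^2\le(1+4\eta)(1-\eta)$, it follows that
$$
(1+\eta)^2B(\hat\lambda)\le(1+4\eta)\big(\hat B(\hat\lambda)+\eta\ve^2+R\big).
$$
By \eqref{V}, the third term in \eqref{risk} is at most
$(1+4\eta)\big((1-8\eta)\ve^2-\hat B(\hat\lambda)\big)$. Also
$1/\hat T\le\kappa\ve^2$. Taking expectations in \eqref{risk}, we obtain
uniformly on $\Sigma$
$$
\cR\le\big(2\eta+(1+4\eta)(1-7\eta)+o(\eta)\big)\ve^2
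\le(1-\eta+o(\eta))\ve^2\le\ve^2 .
$$
Thus both plans belong to $\cP_\ve(\Sigma)$.

\medskip\noindent
\emph{The cost.} Let $S\in W^k_r$; constants may now depend on the ellipsoid.
Put $\bar k=\min(k,k_*)$. Let $i_0$ be the least index such that
$\sup_{W^k_r}|S|_{\bar k}\le\ve N_i^{\bar k}/M_i$ for all $i\ge i_0$. From
this index on, each test rejects with conditional probability at most
$2^{-d-1}$. Writing $\hat N=N_{\hat\imath}$, we get
$$
\E\hat N^d\le CN_{i_0}^d,\qquad\E(\hat\imath+1)^3\le C(i_0+1)^3 .
$$
So the expected cost of Steps 1--3 is at most
\begin{equation}\label{prelim}
C_\eta(i_0+1)^3n_\ve+C\kappa N_{i_0}^d\ve^{-2}.
\end{equation}
By Proposition~\ref{Pr.run} and \eqref{design}, that of Step 4 is at most
\begin{equation}\label{final}
C_\eta n_\ve+(1+\eta+o(\eta))\,d\,J_*(S)\,\E\hat V .
\end{equation}
If $k\ge k_*$ and $\eta=1/16$, then $i_0$ is bounded and
$\E\hat V=O(N_0^d\ve^{-2})=O(n_\ve)$. This gives \eqref{order} for
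$k\ge k_*$.

Let $k<k_*$. Then $N_{i_0}\le\ve^{-1/k}\ln^C(1/\ve)$, so \eqref{prelim} and
$C_\eta n_\ve$ are $o(\ve^{-2-d/k})$. We have $\rho(\hat N)\le\ve$ when
$\hat\imath\ge i_0$. Together with \eqref{tail}, this gives
$\E\,\hat N^d(1+\rho^2(\hat N)/\ve^2)\le CN_{i_0}^d$. By \eqref{Bhat} and
Markov's inequality,
$$
\E\,\hat V\mathbf 1_{\{R>\eta\ve^2\}}
\le C_\eta\kappa\ln^6(1/\ve)\,N_{i_0}^d\,\ve^{-2}=o(\ve^{-2-d/k}).
$$
The family $\mathcal A$ contains the truncation of a weight $\lambda$
satisfying \eqref{pinsk} and \eqref{const}. Truncation does not increase
$|\lambda|$ and does not change $B(\lambda)$. Hence, if $\eta\to0$, on the
event $\{R\le\eta\ve^2\}$ we have
$$
\hat V\le|\lambda|^2\Big(\frac{2k}{2k+d}-11\eta-o(1)\Big)^{-1}\ve^{-2}.
$$
Now \eqref{final} and \eqref{const} give \eqref{eff}.

If $\eta=1/16$, take instead for $\omega$ a large multiple of $\omega_\ve$,
so that $B(\lambda)\le\ve^2/16$. On the same event
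$\hat B(\lambda)\le\ve^2/4$ and $\hat V=O(\ve^{-2-d/k})$. This gives
\eqref{order} for $k<k_*$. \qed

\section{Lower bound}

\subsection{The sharp constant}

We complete the proof of Theorem~\ref{Th.1}. The prior is built from local
trigonometric series, as in \cite{GaPe}. Its variances come from the problem
dual to \eqref{Jstar}, which makes it unfavourable for all controls at once.
For smooth periodic $\varphi$ put
$$
\cH_S\varphi=1+\tfrac12\Delta\varphi+S\cdot\nabla\varphi
+\min_{u\in\mathbb R^d}\big(p|u|^s+u\cdot\nabla\varphi\big),
$$
where the last term is zero if $p=\infty$. By It\^o's formula, every plan
with bounded $\tau$ satisfies
\begin{equation}\label{verif}
\cC(\Pi,S)\ge\E_S\int_0^\tau\cH_S\varphi(y_t)\,\d t-2\|\varphi\|_\infty .
\end{equation}

\begin{lemma}\label{Le.dual}
For $S\in\Sigma$,
$$
J_*(S)=\sup\Big\{\Big(\int\sqrt{\cH_S\varphi}\Big)^2:\
\varphi\in C^\infty,\ \cH_S\varphi>0\Big\}.
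$$
\end{lemma}

The proof is in Appendix~\ref{A.dual}. Fix $\alpha>0$. By the lemma, there
are $\varphi$, a partition of $\mathbb T^d$ into cubes $Q$ of side $1/m$, and
numbers $0<w_Q<\inf_Q\cH_{S_0}\varphi$ such that
$$
D=m^{-d}\sum_Q\sqrt{w_Q}\qquad\text{satisfies}\qquad
D^2\ge J_*(S_0)/(1+\alpha).
$$
Put $N=(1+\alpha)^{-1/k}\omega_\ve$, with $\omega_\ve$ from \eqref{omega},
and define $K$ by
\begin{equation}\label{K}
\frac{d\,V_d\,k}{k+d}\,\frac{N^dD}{K}=(1+\alpha)\ve^2 .
\end{equation}
Then
\begin{equation}\label{KD}
KD\ge(1+\alpha)^{-2-d/k}\,\gamma(S_0)\,\ve^{-2-d/k}.
\end{equation}

\emph{The prior.} Fix a small $\delta>0$. Let $0\le\chi_Q\le1$ be smooth,
supported in $Q$, and equal to one outside a fraction $\delta$ of $Q$. Below,
$j$ ranges over the points of $m\mathbb Z^d$ with $\delta N\le|j|<N$. Set
$$
\lambda_j=1-(|j|/N)^k,\qquad\nu_Q=\frac K{\sqrt{w_Q}},\qquad
\sigma^2_{Q,j}=\frac{\lambda_j}{(1-\lambda_j)\nu_Q}=O(\ve^2N^{-d}).
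$$
Let $S=S_0+f$, where $f=m^{d/2}\sum_{Q,j}\vartheta_{Q,j}\,\chi_Qe_j$ and the
vectors $\vartheta_{Q,j}\sim\mathcal N(0,\sigma^2_{Q,j}I)$ are independent.

The Fourier coefficients of $\chi_Q$ decay rapidly, so
$|\chi_Qe_j|_k^2+|\chi_Qe_{-j}|_k^2\sim2(2\pi|j|)^{2k}\|\chi_Q\|^2$. By a
Riemann sum and \eqref{K},
$$
\E|f|_k^2\le(1+o(1))\,\frac{dD}K\,(2\pi N)^{2k}\,
\frac{V_dN^d\,kd}{(k+d)(2k+d)}=\frac{r+o(1)}{1+\alpha}.
$$
Multiplication by $\chi_Q$ is bounded on Sobolev spaces. So, as a function of
the standardized Gaussian variables, $|f|_k$ has Lipschitz constant
$O(N^k\max\sigma_{Q,j})=O(N^{-d/2})$. Gaussian concentration gives
$\P(|f|^2_k>r)\le e^{-cN^d}$.

At each point, a derivative of $f$ of order $n$ is Gaussian with standard
deviation $O(N^{n-k})$. Fix $0<c_1<k-\beta$. High moments, the Sobolev
embedding and interpolation show that $\|f\|_\beta\le N^{\beta-k+c_1}$ outside
an event of probability smaller than any power of $\ve$. Call $S$ \emph{good}
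if this bound holds and $|f|_k^2\le r$. Good drifts belong to $W^k_r$ and
tend to $S_0$ uniformly.

\medskip
\emph{The Bayes risk.} Take plans whose risk is at most $\ve^2$ at all good
drifts. We may assume that their cost at these drifts is $O(\ve^{-2-d/k})$,
since otherwise there is nothing to prove. Project the estimator pointwise on
the ball of radius $L$. Stop the plan, with output zero, if its running cost
reaches $\ve^{-5-d/k}$. This does not increase the cost, and it adds
$O(\ve^3)$ to the risk at good drifts. Now $\tau\le\ve^{-5-d/k}$, and the
Bayes risk is at most $(1+o(1))\ve^2$.

Let $\mu(Q)=\E\int_0^\tau\mathbf 1_Q(y_t)\,\d t$, where $\E$ includes the
prior. We use the van Trees inequality \cite{GiLe} in the following form. If
$\vartheta$ is one scalar coordinate of the prior, with variance $\sigma^2$,
if $\psi$ is an affine function of the coordinates, and if $\hat\psi$ is a
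bounded estimator, then
$$
\E(\hat\psi-\psi)^2\ge
\frac{(\partial_\vartheta\psi)^2}
{\E\int_0^\tau|\partial_\vartheta S(y_t)|^2\d t+\sigma^{-2}} .
$$
Indeed, by \eqref{lik} the joint score is
$\int_0^\tau\partial_\vartheta S(y_t)\cdot\d w_t-\vartheta/\sigma^2$, a sum of
two uncorrelated terms. Integration by parts shows that its product with
$\hat\psi-\psi$ has mean $\partial_\vartheta\psi$, and the Cauchy--Schwarz
inequality applies.

Take for $\psi$ the coefficients of $S$ in the orthonormal system
$m^{d/2}e_j\mathbf 1_Q$. Each has derivative at least $1-2\delta$ in its own
coordinate. We use Bessel's inequality, pair $j$ with $-j$, and use
$e_j^2+e_{-j}^2=2$ and the convexity of $1/x$. The Bayes risk is then at
least $(1-2\delta)^2d$ times
\begin{align*}
\sum_{Q,j}\frac1{m^d\mu(Q)+\sigma_{Q,j}^{-2}}
&\ge\sum_{Q,j}\Big(\frac{\lambda_j}{\nu_Q}
-\frac{\lambda_j^2}{\nu_Q^2}\big(m^d\mu(Q)-\nu_Q\big)\Big)\\
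&=\frac{m^dD}K\sum_j\lambda_j
-\frac{m^d}{K^2}\Big(\sum_Qw_Q\,\mu(Q)-KD\Big)\sum_j\lambda_j^2 .
\end{align*}
The inequality replaces each term by its tangent at $m^d\mu(Q)=\nu_Q$. We
have $m^d\sum_j\lambda_j\ge V_dN^d\big(k/(k+d)-\delta-o(1)\big)$. If
$\sum_Qw_Q\mu(Q)\le KD$, then by \eqref{K} the Bayes risk would be at least
$(1+\alpha)(1-O(\delta)-o(1))\ve^2$. This is impossible for small $\delta$.
Hence $\sum_Qw_Q\mu(Q)>KD$.

Drifts that are not good contribute $o(1)$ to $\mu$. Good drifts satisfy
$\cH_S\varphi\ge w_Q$ on $Q$. By \eqref{verif}, some good drift therefore has
cost at least $KD-O(1)$. Since $\gamma$ is continuous, \eqref{KD} and
$\alpha\to0$ finish the proof of Theorem~\ref{Th.1}. \qed

\subsection{The cost of the guarantee}

To detect a fine perturbation with unknown signs, the process has to return
to the same small cubes. The next lemma bounds the extent to which any
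control can force it to do so. Its proof starts from a formula of
Tanaka--Rosen type \cite{Yo}. For $s=2$, the critical dimension is the one
known from large deviations of self-intersection local times \cite{Ca}.

\begin{lemma}\label{Le.occ}
Let $s>1$ and $\d y_t=b_t\,\d t+\d w_t$, with $b$ progressively measurable.
Let $\tau$ be a stopping time with $\int_0^\tau(1+|b_t|^s)\,\d t\le K$ almost
surely. Divide $\mathbb T^d$ into cubes $Q_j$ of side $h\le1/4$. Then
$$
\E\sum_j\Big(\int_0^\tau\mathbf 1_{Q_j}(y_t)\,\d t\Big)^2
\le C(d,s)\big(h^{\min(d,2s)}K^2+h^{\min(d,4)/2}K\big).
$$
\end{lemma}

\begin{proof}
Index the cubes by the discrete torus of side $1/h$. Let $\chi_j$ be smooth,
with $\mathbf 1_{Q_j}\le\chi_j\le1$, and supported in the concentric cube of
side $3h$. Put $\ell_j(T)=\int_0^T\chi_j(y_t)\,\d t$ and
$\ell=(\ell_j(\tau))_j$. It suffices to bound $\E|\ell|_2^2$, where
$|\cdot|_n$ denotes the $\ell_n$-norm in this proof.

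Let $G$ be the Green function of the torus, $-\frac12\Delta G=\delta_0-1$,
and let $g_j=G*\chi_j$. The singularity of $G$ is the Euclidean one, and
$|\nabla G(x)|\le C|x|^{1-d}$. Hence
$$
\|g_j\|_\infty\le Ch^{\min(d,4)/2},\qquad
\sup_{Q_i}|\nabla g_j|\le\Psi(i-j),\qquad\Psi(i)=Ch(1+|i|)^{1-d}.
$$
Put $U_t=\sum_j\ell_j(t)g_j$. It\^o's formula for $U_t(y_t)$ gives
\begin{align*}
\frac12|\ell|_2^2={}&\int_0^\tau\sum_j\ell_j(t)\Big(\int\chi_j\Big)\d t
+\int_0^\tau\sum_j(g_j\chi_j)(y_t)\,\d t-U_\tau(y_\tau)\\
&+\int_0^\tau\nabla U_t(y_t)\cdot b_t\,\d t
+\int_0^\tau\nabla U_t(y_t)\cdot\d w_t .
\end{align*}
Since $\sum_j\chi_j\le C$, the first line is at most
$C(h^dK^2+h^{\min(d,4)/2}K)$. The stochastic integral has mean zero.

It remains to bound the term containing $b$. The functions $\ell_j(t)$
increase, so $|\nabla U_t|\le(\Psi*\ell)_i$ on $Q_i$ for all $t\le\tau$. With
$s'=s/(s-1)$, H\"older's inequality gives
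$$
\int_0^\tau|\nabla U_t(y_t)||b_t|\,\d t
\le K^{1/s}\Big(\sum_i\ell_i\,(\Psi*\ell)_i^{s'}\Big)^{1/s'}
\le K^{1/s}\,|\ell|_2^{1/s'}\,|\Psi*\ell|_{2s'} .
$$
The norm of $\Psi$ in $\ell_{2s/(2s-1)}$ is $O(h^{d/(2s)})$ if $d<2s$, and
$O(h)$ if $d>2s$. If $d=2s$, its norm in the corresponding weak space is
$O(h)$. Young's convolution inequality, in its weak-type form when $d=2s$,
gives $|\Psi*\ell|_{2s'}\le Ch^{\min(d,2s)/(2s)}|\ell|_2$. So the term is at
most
$$
C\big(Kh^{\min(d,2s)/2}\big)^{1/s}|\ell|_2^{2-1/s}
\le\tfrac14|\ell|_2^2+CK^2h^{\min(d,2s)} .
$$
We absorb the first summand in the left-hand side and take expectations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Th.3}]
We use Ingster's mixture over signs \cite{InSu}. Let $f_j$ be copies of a
fixed smooth bump field, supported in the cubes $Q_j$ of side $h$, with
amplitude $c_0h^\beta$. If $c_0$ is small, all the drifts
$S_\sigma=S_0+\sum_j\sigma_jf_j$ with $\sigma_j=\pm1$ belong to $\Sigma$.
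Choose $h\asymp\ve^{1/\beta}$ so that $\|S_\sigma-S_0\|\ge6\ve$. Put
$$
d_1=\min(d_*,4+4\beta),\qquad K=c\,\ve^{-2}h^{-d_1/2}.
$$
Suppose that $\Pi\in\cP_\ve(\Sigma)$ and $\cC(\Pi,S_0)\le K/8$. Let $\tau'$
be the minimum of $\tau$ and the time at which the running cost reaches $K$.
The event
$$
E=\{\tau'=\tau,\ \|\hat S-S_0\|\le2\ve\}\in\mathcal F_{\tau'}
$$
has $\P_{S_0}(E)\ge5/8$ and $\P_{S_\sigma}(E)\le1/16$, by Markov's
inequality. Let $\bar\P$ be the average of the measures $\P_{S_\sigma}$. By
Pinsker's inequality, the Kullback--Leibler divergence
$\mathrm{KL}(\P_{S_0},\bar\P)$ on $\mathcal F_{\tau'}$ is at least $1/2$.

Under $\P_{S_0}$, put $Z_j=\int_0^{\tau'}f_j(y_t)\cdot\d w_t$ and
$I_j=\int_0^{\tau'}|f_j(y_t)|^2\d t$. The bumps have disjoint supports, so
for every control
$$
\frac{\d\bar\P}{\d\P_{S_0}}\Big|_{\mathcal F_{\tau'}}
=\prod_je^{-I_j/2}\cosh Z_j .
$$
Use $\E Z_j^2=\E I_j$, the bound $\ln\cosh x\ge x^2/2-x^4/12$ and the
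Burkholder--Davis--Gundy inequality. We get
$$
\mathrm{KL}(\P_{S_0},\bar\P)\le\frac1{12}\sum_j\E Z_j^4
\le C\ve^4\,\E\sum_j\Big(\int_0^{\tau'}\mathbf 1_{Q_j}(y_t)\,\d t\Big)^2 .
$$
Apply Lemma~\ref{Le.occ} with $b_t=S_0(y_t)+u_t$ and with $CK$ in place of
$K$. If $p=\infty$, then $b$ is bounded and we apply it with the exponent
$d+1$. In both cases
$$
\mathrm{KL}(\P_{S_0},\bar\P)\le
C\ve^4\big(h^{d_*}K^2+h^{\min(d,4)/2}K\big)\le C(c^2+c),
$$
because $d_1\le d_*$, $d_1\le\min(d,4)+4\beta$ and $\ve\asymp h^\beta$. For
small $c$ this is a contradiction.
\end{proof}

\appendix
\section{Appendix}

\subsection{Proof of Proposition~\ref{Pr.run}}\label{A.run}

For a bounded drift $v$, Aronson's two-sided Gaussian bounds \cite{Ar} show
that the transition density on the torus satisfies $c\le P_1(x,x')\le C$. The
constants depend only on $d$ and $\|v\|_\infty$. Doeblin's argument then
gives, for $t\ge1$,
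\begin{equation}\label{erg}
c\le P_t(x,x')\le C,\qquad c\le q_v\le C,\qquad
|P_t(x,x')-q_v(x')|\le Ce^{-ct}.
\end{equation}
We also need the bound
\begin{equation}\label{pert}
\|q_v-q_{v'}\|_\infty\le C\|v-v'\|_\infty .
\end{equation}
By Girsanov's theorem and Pinsker's inequality, the kernels at time one
differ by at most $C\|v-v'\|_\infty$ in total variation. Doeblin's
contraction gives the same bound for the $L_1$-norm of $\varrho=q_v-q_{v'}$.
The stationary equation reads $q_v=1-\nabla G*(vq_v)$, and
$\nabla G\in L_{2d/(2d-1)}$. Hence
$$
\|\varrho\|_\infty\le C\|\varrho\|_{L_{2d}}+C\|v-v'\|_\infty
\le\tfrac12\|\varrho\|_\infty+C\|\varrho\|_{L_1}+C\|v-v'\|_\infty ,
$$
which proves \eqref{pert}.

During a run the drift is $v+S-\tilde S$. On $\Gamma$, its invariant density
$q$ satisfies $\|q/q_v-1\|_\infty\le C\kappa$. Put
$b_j=\theta_j\big((S-g)(q/q_v-1)\big)$. The bound for $|b|$ follows from
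Parseval's identity. Then $\xi=\xi^{(1)}+\xi^{(2)}$, where
$$
\xi_j^{(1)}=\frac1T\int\frac{e_j}{q_v}(y_t)\,\d w_t,\qquad
\xi_j^{(2)}=\frac1T\int\Big(f_j(y_t)-\int f_jq\Big)\d t,\qquad
f_j=\frac{e_j(S-g)}{q_v}.
$$
After the first unit of time, the law of the process is at most a constant
multiple of the stationary law. Under the stationary law, \eqref{erg} bounds
the covariance of $f(y_0)$ and $f(y_t)$ by $Ce^{-ct}\|f\|^2$. Since
$\|S-g\|_\infty\le2\kappa$, we obtain
$$
\E\langle\alpha,\xi^{(1)}\rangle^2\le C|\alpha|^2/T,\qquad
\E\langle\alpha,\xi^{(2)}\rangle^2\le C\kappa^2|\alpha|^2/T .
$$
Moreover, $\sum_j\lambda_j^2e_j^2=|\lambda|^2$ identically. By \eqref{erg},
$$
\E|\lambda\xi^{(1)}|^2=\frac{d|\lambda|^2}{T}
\Big(\int\frac q{q_v^2}+O(1/T)\Big)\le(1+C\kappa)\frac{d\,J(v)|\lambda|^2}T .
$$
Minkowski's inequality gives the bound for $\E|\lambda\xi|^2$. Finally, the
expected cost is $T\big(1+p\int|v-\tilde S|^sq\big)+O(1)$, and
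$1/T\le\kappa$. \qed

\subsection{Proof of Proposition~\ref{Pr.point}}\label{A.point}

Choose a representative of $x$ in $\mathbb R^d$ within distance $\sqrt d$ of
the current position, and restart the clock. For $\delta\le1$ put
$n=\delta^{-2-2\beta}$. Apply $u_t=-\delta^{-2}(y_t-x)$ for a time
$2n\delta^2$. The processes $X_t=(y_{\delta^2t}-x)/\delta$ and
$\zeta_t=z_{\delta^2t}/\delta$ satisfy
$$
\d X_t=-X_t\,\d t+\d\zeta_t,\qquad
\d\zeta_t=\delta S(x+\delta X_t)\,\d t+\d\tilde w_t ,
$$
where $\tilde w$ is a Wiener process. Thus $X_t$ is the sum of $e^{-t}X_0$, a
term bounded by $L$, and a centred Gaussian vector of bounded variance. Here
$|X_0|\le\sqrt d/\delta$. Since $s\le2+2\beta$, the expected cost is
$$
2n\delta^2+p\,\delta^{2-s}\,\E\int_0^{2n}|X_t|^s\d t
\le C\delta^{2-s}(\delta^{-s}+n)\le C\delta^{-2\beta-s}.
$$
On $[n,2n]$ all the moments of $X_t$ are bounded uniformly in $\delta$.

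Let $\Phi$ be the column of monomials of degree less than $\beta$, starting
with $1$. Put
$$
\mathbf G=\frac1n\int_n^{2n}\Phi\Phi^\top(X_t)\,\d t,\qquad
\hat{\mathbf a}=\mathbf G^{-1}\frac1{n\delta}
\int_n^{2n}\Phi(X_t)\,\d\zeta_t^\top ,
$$
with $\hat{\mathbf a}=0$ if $\mathbf G$ is singular. Every polynomial centred
under $\mathcal N(0,I/2)$ is the image of a polynomial under
$\frac12\Delta-X\cdot\nabla$. So It\^o's formula gives
$\E|\mathbf G-\mathbf G_0|\le C(\delta+n^{-1/2})$, where $\mathbf G_0$ is the
positive definite Gram matrix of $\Phi$ under this Gaussian law.

By Taylor's formula,
$S(x+\delta X)=\mathbf a^\top\Phi(X)+O(\delta^\beta|X|^\beta)$, and the first
row of $\mathbf a$ is $S(x)^\top$. Therefore
$$
\E|\mathbf G(\hat{\mathbf a}-\mathbf a)|\,\mathbf 1_{\{\det\mathbf G\ne0\}}
\le C\big(\delta^\beta+(\delta\sqrt n)^{-1}\big)\le C\delta^\beta .
$$
For $\delta$ below a constant, the first row of $\hat{\mathbf a}$ is thus
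within $C\delta^\beta$ of $S(x)^\top$ with probability at least $3/4$.

Take for $\delta$ a small multiple of $A^{1/\beta}$, repeat the experiment
$\lceil C\ln(1/\pi_0)\rceil$ times, and take the coordinatewise median. The
bound $3/4$ holds conditionally on earlier repetitions, so the
Azuma--Hoeffding inequality completes the proof. \qed

\subsection{Proof of Proposition~\ref{Pr.test}}\label{A.test}

Write $\rho=\rho(N_i)$.

\emph{The case $d_*=d$.} The bound on the cost is immediate. Here
$T=M_in_\ve$ and $(N')^d=C_\eta n_\ve^2\ve^4$. With
$X=\sum_{N_i<|j|\le N'}|\theta_j+b_j|^2$, inequality \eqref{quad} gives
\begin{equation}\label{ZX}
\E\big((Z-X)^2\mid g\big)\le C\kappa\ve^2X+C_\eta\ve^4M_i^{-2}.
\end{equation}
Let $\rho^2>\eta\ve^2$. Then the frequencies $N_i<|j|\le N'$ carry at least
half of $\rho^2$. By \eqref{bias} and the bound on $\E\zeta$, we have
$\P(|b|>\rho/5)\le C\kappa\ve^2/\rho^2$. If $|b|\le\rho/5$, then
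$\rho^2/4\le X\le2\rho^2$, and acceptance implies $X-Z\ge\rho^2/8$.
Chebyshev's inequality and \eqref{ZX} give (i).

Under the hypothesis of (ii) we have $\rho\le\ve/M_i$. By \eqref{bias} and
\eqref{ZX}, $\E|Z|\le C_\eta(M_i^{-1}+\kappa)\ve^2$. Markov's inequality
gives (ii).

\emph{The case $d_*=2s<d$.} Now $n_\ve=\ve^{-2-s/\beta}$. By
Proposition~\ref{Pr.point}, the expected cost is at most
$$
C\sum_l4^lM_i\,A_l^{-2-s/\beta}(1+l+\ln M_i)
\le C_\eta M_i^2n_\ve\sum_l(1+l)2^{-ls/\beta}\le C_\eta M_i^2n_\ve .
$$
By Parseval's identity,
$\E|D|^2=\sum_j|\theta_j|^2\,\E|2\sin(\pi j\cdot x')|^{2m}$. The last
expectation is at most $C\min(1,|j|/N_i)^{2m}$. For $|j|>N_i$ it is at least
$(2-2e^{-2\pi^2})^m\ge1$, by Jensen's inequality. Hence
\begin{equation}\label{D}
\rho^2\le\E|D|^2\le CN_i^{-2k}|S|_k^2\qquad(0<k\le k_*).
\end{equation}

Let $\rho^2>\eta\ve^2=2A_0^2$. A pair at level $l$ with $|D|>A_l$ causes
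rejection with conditional probability at least $1/2$. Since $|D|\le2^mL$, we
have $\sum_lA_l^2\mathbf 1_{\{|D|>A_l\}}\ge(|D|^2-A_0^2)/4$. So \eqref{D}
gives
$$
\P(\text{accept})\le\exp\Big\{-\frac{M_i}2\sum_l4^l\,\P(|D|>A_l)\Big\}
\le\exp\Big\{-\frac{M_i\rho^2}{8\eta\ve^2}\Big\}.
$$
As $e^{-x}\le2/x^2$, this proves (i).

Rejection requires a failed measurement or a pair with $|D|>A_l/4$. Therefore
$$
\P(\text{reject})\le2^{-d-2}+M_i\sum_l4^l\,\P(|D|>A_l/4)
\le2^{-d-2}+CM_iA_0^{-2}\,\E|D|^2 ,
$$
and (ii) follows from \eqref{D}. \qed

\subsection{Proof of Lemma~\ref{Le.dual}}\label{A.dual}

We use convex duality for occupation measures, in the manner of Fleming and
Vermes \cite{FlVe}. Denote the supremum by $D^2$; the choice $\varphi=0$ shows
that $D\ge1$. For any $v$, invariance gives
$\int(\frac12\Delta\varphi+v\cdot\nabla\varphi)q_v=0$, and so
$\int(\cH_S\varphi)q_v\le1+p\int|v-S|^sq_v$. If $p=\infty$, we take $v=S$ and
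the right-hand side is $1$. By the Cauchy--Schwarz inequality,
$D^2\le J_*(S)<\infty$.

For the converse, consider two subsets of $C(\mathbb T^d)$:
$$
\{f:\ f<\cH_S\varphi\ \text{for some}\ \varphi\},\qquad
\Big\{f>0:\ \int\sqrt f>D\Big\}.
$$
They are open, convex, nonempty and disjoint, so a nonzero signed measure
$\mu$ separates them. The first set is closed downwards and contains the
constant $1/2$. Hence we may take $\mu\ge0$ and normalize it so that
\begin{equation}\label{sep}
\int\cH_S\varphi\,\d\mu\le1\quad\text{for all }\varphi,\qquad
\int f\,\d\mu\ge D^{-2}\Big(\int\sqrt f\Big)^2\quad\text{for all }f>0 .
\end{equation}
In particular $\mu_0=\mu(\mathbb T^d)\le1$.

Let $\chi$ be the heat kernel of the torus at a small time, and put
$q=\chi*\mu>0$. For $f=\chi*q^{-2}$ we have $\int f\,\d\mu=\int1/q$, and
$\int\sqrt f\ge\int1/q$ by Jensen's inequality. The second part of
\eqref{sep} gives
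\begin{equation}\label{invq}
\int1/q\le D^2 .
\end{equation}
Put $\Lambda(\varphi)=\int(\frac12\Delta\varphi+S\cdot\nabla\varphi)\,\d\mu$.

If $p=\infty$, the first part of \eqref{sep} forces $\Lambda=0$. A finite
measure that annihilates the generator is invariant \cite{Ec}, so $\mu$ has
density $\mu_0q_S$. As $\chi$ tends to the Dirac mass, \eqref{invq} gives
$J(S)\le\mu_0D^2\le D^2$.

If $p<\infty$, replace $\varphi$ by $t\varphi$ in \eqref{sep} and optimize
over $t\in\mathbb R$. This gives
$|\Lambda(\varphi)|\le A\|\nabla\varphi\|_{L_{s'}(\mu)}$, where
$pA^s=1-\mu_0$. By the Hahn--Banach theorem there is a field $u$ with
$$
\Lambda(\varphi)=-\int u\cdot\nabla\varphi\,\d\mu,\qquad
\mu_0+p\int|u|^s\d\mu\le1 .
$$
The smooth field $v=\big(\chi*((S+u)\mu)\big)/q$ satisfies
$\frac12\Delta q=\operatorname{div}(vq)$, so $q_v=q/\mu_0$. By Jensen's
inequality,
$$
\int|v-S|^sq\le\iint\chi(x-x')\,|u(x')+S(x')-S(x)|^s\,\mu(\d x')\,\d x .
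$$
Since $S$ is uniformly continuous, the right-hand side tends to
$\int|u|^s\d\mu$ as $\chi$ tends to the Dirac mass. Together with
\eqref{invq}, this gives
$$
J_*(S)\le F(v,S)=\int\frac1q\ \Big(\mu_0+p\int|v-S|^sq\Big)\le D^2(1+o(1)).
$$
The lemma follows. \qed

\begin{thebibliography}{99}

\bibitem{Ar} Aronson, D.G. (1968) Non-negative solutions of linear parabolic
equations. \emph{Ann. Scuola Norm. Sup. Pisa} \textbf{22}.

\bibitem{CaLo} Cai, T.T. and Low, M.G. (2006) Adaptive confidence balls.
\emph{Ann. Statist.} \textbf{34}.

\bibitem{Ca} Castell, F. (2010) Large deviations for intersection local times
in critical dimension. \emph{Ann. Probab.} \textbf{38}.

\bibitem{CaWiNo} Castro, R., Willett, R. and Nowak, R. (2005) Faster rates in
regression via active learning. \emph{Adv. Neural Inf. Process. Syst.}
\textbf{18}.

\bibitem{Da} Dalalyan, A.S. (2005) Sharp adaptive estimation of the drift
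function for ergodic diffusions. \emph{Ann. Statist.} \textbf{33}.

\bibitem{DaKu} Dalalyan, A.S. and Kutoyants, Yu.A. (2002) Asymptotically
efficient trend coefficient estimation for ergodic diffusion.
\emph{Math. Methods Statist.} \textbf{11}.

\bibitem{DoVa} Donsker, M.D. and Varadhan, S.R.S. (1975) Asymptotic evaluation
of certain Markov process expectations for large time, I.
\emph{Comm. Pure Appl. Math.} \textbf{28}.

\bibitem{Ec} Echeverr\'ia, P. (1982) A criterion for invariant measures of
Markov processes. \emph{Z. Wahrsch. Verw. Gebiete} \textbf{61}.

\bibitem{Ef1} Efromovich, S. (1995) Sequential nonparametric estimation with
assigned risk. \emph{Ann. Statist.} \textbf{23}.

\bibitem{Ef2} Efromovich, S. (2007) Sequential design and estimation in
heteroscedastic nonparametric regression. \emph{Sequential Anal.} \textbf{26}.

\bibitem{FlVe} Fleming, W.H. and Vermes, D. (1989) Convex duality approach to
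the optimal control of diffusions. \emph{SIAM J. Control Optim.} \textbf{27}.

\bibitem{GaPe} Galtchouk, L. and Pergamenshchikov, S. (2008) Adaptive
sequential estimation for ergodic diffusion processes in quadratic metric.
Part 2: Asymptotic efficiency. arXiv:0804.1715.

\bibitem{GiLe} Gill, R.D. and Levit, B.Y. (1995) Applications of the van Trees
inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} \textbf{1}.

\bibitem{Go} Goldreich, O. (2017) \emph{Introduction to Property Testing.}
Cambridge University Press.

\bibitem{HoLiRo} Hooker, G., Lin, K.K. and Rogers, B. (2012) Control theory
and experimental design in diffusion processes. arXiv:1210.3739.

\bibitem{InSu} Ingster, Yu.I. and Suslina, I.A. (2003) \emph{Nonparametric
Goodness-of-Fit Testing under Gaussian Models.} Springer.

\bibitem{LiSh} Liptser, R.S. and Shiryaev, A.N. (1978) \emph{Statistics of
Random Processes II.} Springer.

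\bibitem{Pi} Pinsker, M.S. (1980) Optimal filtering of square integrable
signals in Gaussian white noise. \emph{Problems Inform. Transmission}
\textbf{16}.

\bibitem{RoVa} Robins, J. and van der Vaart, A. (2006) Adaptive nonparametric
confidence sets. \emph{Ann. Statist.} \textbf{34}.

\bibitem{Ste} Stein, C. (1945) A two-sample test for a linear hypothesis whose
power is independent of the variance. \emph{Ann. Math. Statist.} \textbf{16}.

\bibitem{St} Strauch, C. (2015) Sharp adaptive drift estimation for ergodic
diffusions: the multivariate case. \emph{Stochastic Process. Appl.}
\textbf{125}.

\bibitem{WaJa} Wagenmaker, A. and Jamieson, K. (2020) Active learning for
identification of linear dynamical systems. \emph{Proc. Conference on Learning
Theory.}

\bibitem{Yo} Yor, M. (1985) Compl\'ements aux formules de Tanaka--Rosen.
\emph{S\'eminaire de Probabilit\'es XIX.} Springer.

\end{thebibliography}

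\end{document}
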